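# EXPONENTIAL LABEL SAVINGS SURVIVE A STRATEGIC LABELER: LOG-CONCAVE HALFSPACES AND SMOOTH CLASSES WITH A FIXED TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Human-AI Substitution game of Yan & Zhang (2024), a labeler who is paid per label may refuse any query, provided that the target remains identifiable on the pool. On a tailored class, this raises the cost of learning exponentially. We show that it does not do so on the standard examples of active learning, when labels are noise-free and the target is fixed before an i.i.d. pool is drawn. For homogeneous halfspaces under any isotropic log-concave distribution in $\mathbb R^d$, at any fixed confidence, $O(d\log(1/\epsilon))$ labels from a pool of $O(d/\epsilon)$ points give error $\epsilon$ against every such labeler. This label bound is optimal even for a willing labeler. For large $d$ and $\epsilon\ge\exp(-d^c)$, we also give a polynomial-time learner that pays for $d\,\mathrm{polylog}(d/\epsilon)$ labels. Next, we prove an $O(\log(1/\epsilon))$ bound for every smooth compact parametric class, under regularity conditions at the target. Finally, the order of play matters. If the target may depend on a Gaussian pool of $m$ points in fixed dimension $d\ge3$, the labeler can extract $\Omega(m^{(d-2)/(d+1)})$ labels.

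## 1 INTRODUCTION

Active learning promises that a few well-chosen labels can do the work of exponentially many random ones. The promise depends on someone agreeing to supply those particular labels. Yan & Zhang (2024) observed that an expert who is paid by the label, or who is training her own replacement, has reason to withhold them. They formalized this as a game, and exhibited a class on which refusals raise the cost from logarithmic to linear in the pool size. That class was built for the purpose, which leaves a basic question.

*Can a strategic labeler take away the exponential savings that active learning is known for?*

The usual analyses do not answer this, since they need the label of a chosen or randomly drawn point. The minimax analysis of the game does not answer it either. As we will see, the minimax value is polynomial in the pool size already for Gaussian halfspaces.

**Phenomenon:** A labeler who must keep the target identifiable cannot refuse the points that pin it down. When the pool is random, these points cross the target from many directions. The learner does not know which points they are, but it can deduce that a particular target *would* force some informative point to be labeled. If every informative point is refused, that target is ruled out at no cost. Thus the learner makes progress whether the labeler answers or abstains.

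### 1.1 THE GAME ON A RANDOM POOL

We use the approximate identifiability game of Yan & Zhang (2024, Section 4.1), with the usual PAC order of play.

**Setup of the Learning Game:**

- A target $h^*\in\mathcal H$ is fixed. Then a pool $X$ of $m$ points is drawn i.i.d. from a distribution $\mathcal D$.
- Hypotheses that agree on $X$ form a *cell*. We write $\mathcal H_X$ for the set of cells.
- The labeler knows $h^*$, $X$ and the learner's algorithm. It adaptively answers each query $x\in X$ with $h^*(x)$ or with a refusal $\perp$. Each point is asked at most once, and the learner may reuse earlier answers.
- The labeler must be *admissible*: at all times, no other cell agrees with $h^*$ on all the points that have not been refused.
- The learner pays 1 per label and nothing per refusal.

A homogeneous halfspace is a function $x\mapsto\mathrm{sign}\langle w,x\rangle$ with $|w|=1$. The error of a hypothesis is its probability of disagreeing with $h^*$ under $\mathcal D$.

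**Theorem 1.1** (Abstention costs only a constant factor). *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all $m\ge d\ge2$, some deterministic learner has the following property. Let $\mathcal D$ be isotropic log-concave on $\mathbb R^d$, let $\mathcal H$ be the homogeneous halfspaces, and fix any target. With probability at least $1-\delta$ over $X$, against all admissible labelers simultaneously:*

*(a) after at most $C_\delta\,d\ln(em/d)$ labels, the learner holds a halfspace of error at most $C_\delta\,d/m$;*

*(b) after at most $C_\delta\,d^{3/2}$ further labels, the target's cell is the only cell consistent with the labels.*

For fixed $\delta$, part (a) gives error $\epsilon$ from $O(d\log(1/\epsilon))$ labels and $O(d/\epsilon)$ unlabeled points. For small $\epsilon$, both orders are necessary even if the labeler never abstains (Balcan & Long, 2013). Part (b) meets the exact termination condition of the original game. When $m\ge d^{3/2}$, its cost is also necessary for a willing labeler, up to a factor $\ln d$ (Section 3).

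Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2 THE MINIMAX LEARNING GAME

### 2.1 WHAT THE LABELER CANNOT REFUSE

Following Yan & Zhang, the *effective version space* (E-VS) consists of the cells that are consistent with the labels so far, and that differ from every other cell at some unrefused point. Admissibility says that the target's cell stays in the E-VS. The minimax value $\mathrm{CC}(\mathcal H_X,\emptyset)$ is the number of labels needed to shrink the E-VS to one cell, against the worst target and labeler.

**Definition 2.1.** *A pool point is* essential *if some hypothesis disagrees with $h^*$ at that point and agrees with $h^*$ on the rest of the pool.*

An admissible labeler never refuses an essential point. Section 3 uses no other property of the labeler.

### 2.2 THE MINIMAX VALUE IS POLYNOMIAL

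**Theorem 2.2.** *Fix $d\ge3$ and $\delta\in(0,1)$. Let $\mathcal H$ be the homogeneous halfspaces and $\mathcal D$ the standard Gaussian on $\mathbb R^d$. For all large $m$, with probability at least $1-\delta$, there are $N\ge c_{d,\delta}\,m^{(d-2)/(d+1)}$ cells and a set $U\subseteq X$ such that:*

*(a) answering exactly on $U$ is admissible for each of these cells as target;*

*(b) if the target is uniform among them, a randomized learner that buys at most $q$ labels from this labeler names its cell with probability at most $(q+1)/N$.*

*Moreover, $\mathrm{CC}(\mathcal H_X,\emptyset)\ge N-1$.*

**Remark:** The exponent tends to 1 as $d$ grows. So no guarantee that holds for every cell, such as the one for E-VS bisection in Yan & Zhang (2024), can give exponential savings here. Theorem 1.1 has to use the fact that a fixed target rarely lands in a hard cell. The proof of Theorem 2.2 is in Appendix A.

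## 3 TRIANGULATION ALGORITHM ANALYSIS

In this section $d\ge3$, $\mathcal D$ is isotropic log-concave, $\mathcal H$ is the class of homogeneous halfspaces, and the fixed target has unit normal $w^*$. For a parameter $K\ge1$ with $Kd\le m$, define
$$b=\frac{Kd}{m},\qquad F=\{x\in X:|\langle x,w^*\rangle|\le b\}.$$
With high probability $F$ has $\Theta(Kd)$ points. In high dimension, none of them can be refused.

**Lemma 3.1.** *With probability at least $1-CK^2d^{3/2}e^{-c\sqrt d/K}$, every point of $F$ is essential.*

For large $d$ and $m\ge d^{3/2}$, taking $K=c'\sqrt d/\ln d$ with $c'$ small gives $\Omega(d^{3/2}/\ln d)$ essential points. All of them must be labeled before the conclusion of Theorem 1.1(b) can hold.

To use these points, we consider three hypotheses at a time. Call $z$ an *apex* for $w',w''$ if
$$|w'-w''|\ge\max(|w'-z|,|w''-z|).$$
Every triple has an apex, and the apex sees the other two members in substantially different directions. Random hyperplanes through the apex therefore separate the other two with constant probability.

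**Lemma 3.2.** *There are absolute constants $K_0\ge1$ and $p_0\in(0,1)$ such that for $K\ge K_0$, with probability at least $1-Ce^{-cd}$, the following holds for all unit vectors $z,w',w''$. If $|z-w^*|\le b\le|w'-w''|$ and $z$ is an apex for $w',w''$, then at least a $p_0$ fraction of the points $x\in F$ satisfy $\langle x,w'\rangle>0>\langle x,w''\rangle$.*

Algorithm 1 takes $K=K_0$ and $\gamma=p_0/12$. An *edge* is a pair of current candidates at distance at least $2b$. Given a distribution $\mu$ on the candidates, a point is *balanced* if each label is predicted by $\mu$-mass at least $\gamma$. We also set
$$a(z)=\Pr_{w',w''\sim\mu}\big[z\text{ is an apex for }w',w''\text{ and }|w'-w''|\ge b\big],$$
where the two draws are independent.

**Algorithm 1** Triangulation

```
V ← one unit vector from the interior of each cell
while V contains an edge do
    μ ← law of a random endpoint of a uniformly random edge
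    Query the balanced points in turn, until one is labeled
    if a label is obtained then
        delete from V the candidates that contradict it
    else                               ▷ all balanced points are refused
        delete from V every z with a(z) ≥ 1/12
return any ŵ ∈ V (an arbitrary unit vector if V is empty)
```

**Theorem 3.3** (Algorithm 1's guarantee). *Let $m\ge K_0d$ and $b=K_0d/m$. With probability at least $1-Ce^{-c\sqrt d}$, the target's cell lies within distance $b$ of $w^*$, and against every admissible labeler Algorithm 1 buys at most $Cd\ln(em/d)$ labels and returns $\hat w$ with $|\hat w-w^*|\le3b$.*

The proofs are in Appendix B.

### 3.1 A POLYNOMIAL-TIME LEARNER

Algorithm 1 enumerates exponentially many cells. Yan & Zhang point out a related obstacle: the E-VS of a linear class can consist of exponentially many polytopes. We avoid both at the price of logarithmic factors. Running times count real arithmetic operations, and treat eigendecomposition and linear programming as polynomial-time primitives.

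**Theorem 3.4.** *Let $d$ exceed an absolute constant, and let $d\le m\le\exp(d^{1/100})$. There is a deterministic learner with running time $m^{O(1)}$ such that, with probability at least $1-\exp(-d^{1/6})$, against every admissible labeler, it buys at most $Cd\ln^{43}m$ labels and returns a halfspace of error at most $Cd\ln^{31}m/m$.*

Thus $d\,\mathrm{polylog}(d/\epsilon)$ labels give error $\epsilon$, provided $\epsilon\ge\exp(-d^c)$. We have not optimized the exponents.

**Towards a short candidate list:** A perceptron that queries near its own boundary collects points that are nearly orthogonal to $w^*$ on average, whichever queries the labeler answers. The labeler can choose these points to be nearly orthogonal to decoy directions as well. However, a random pool has room for only $O(\ln m/\ln\ln m)$ decoy dimensions. This leaves polynomially many candidates, which triangulation reduces to two. Appendix C gives the algorithm and its proof.

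## 4 EXTENSION TO SMOOTH CLASSES

In fixed dimension, linearity is not needed.

**Definition 4.1.** *A class $\{h_\theta=\mathrm{sign}f(\cdot,\theta):\theta\in\Theta\}$ of finite VC dimension is* smooth *if:*

- *$\Theta$ is a compact connected Riemannian manifold, possibly with boundary;*
- *uniformly in $x$, the gradients $\nabla_\theta f(x,\cdot)$ are bounded, equicontinuous, and bounded away from zero at the zeros of $f(x,\cdot)$.*

*A pair $(\mathcal D,\theta^*)$ is* $A$-regular *if:*

- *$\theta^*$ has distance at least $1/A$ from the boundary of $\Theta$;*
- *every $h_\theta$ has error at least $\mathrm{dist}(\theta,\theta^*)/A$;*
- *for all $r>0$, the region $\mathrm{DIS}(r)=\{x:h_\theta(x)\ne h_{\theta^*}(x)\text{ for some }\theta\in B(\theta^*,r)\}$ has probability at most $Ar$.*

Regularity conditions of this kind underlie exponential savings with a willing labeler (Friedman, 2009). Smoothness is automatic for a class $\mathrm{sign}\langle\theta,\Phi(x)\rangle$ with $\theta$ on a sphere and $\Phi$ a nonvanishing finite-dimensional feature map, since we can normalize $\Phi$. This includes polynomial threshold functions.

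**Theorem 4.2.** *For every smooth class, $A\ge1$ and $\delta\in(0,1)$, there are a constant $C$ and a deterministic learner with the following property. For every $A$-regular pair $(\mathcal D,\theta^*)$ and $m\ge2$, with probability at least $1-\delta$, against every admissible labeler, the learner outputs the target's cell after at most $C\ln m$ labels. Every $\theta$ in this cell has $\mathrm{dist}(\theta,\theta^*)\le C/m$ and error at most $C/m$.*

Call a cell *fat* if it contains $B(\theta,\lambda/m)$ and is contained in $B(\theta,\Lambda/m)$, for some center $\theta$ at distance at least $1/A$ from the boundary. Here $\lambda<\Lambda$ are constants. The learner runs Yan & Zhang's E-VS bisection, but counts only fat cells. The key lemma holds for every pool.

**Lemma 4.3.** *Given a smooth class and $A,\lambda,\Lambda$, there is $\gamma_1>0$ such that the following holds for all large $m$. For any set $V$ of at least two fat cells in the E-VS, some unqueried point receives each label from at least $\gamma_1|V|$ members of $V$.*

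Appendix D proves these results, and deduces Theorem 1.1 from Theorems 3.3 and 4.2.

## 5 RELATED WORKS

The game, the E-VS, and the insight that abstention reveals information are due to Yan & Zhang (2024). Their general guarantee is relative to the minimax value. To our knowledge, exponential savings against their labeler were not previously known for log-concave halfspaces or for general smooth classes.

**Abstaining Labeler:** Yan et al. (2016) and Setoudehtazangi & McLachlan (2026) exploit abstentions that follow a statistical model. Huang et al. (2016) study a labeler who abstains until an epiphany. Angluin et al. (1997) allow adversarial omissions, with bounds that grow with their number. Our labeler is adaptive, sees the whole pool, and may refuse all but a vanishing fraction of it.

**Other related AL works:** With a willing labeler, exponential savings for halfspaces are due to Freund et al. (1997), Dasgupta et al. (2005) and Balcan & Long (2013), among others. We borrow their idea of querying near the current boundary. Measuring progress by the number of far-apart pairs comes from the splitting index of Dasgupta (2005). Our lower bound uses a star configuration, as in Dasgupta (2004) and Hanneke & Yang (2015). The new issue there is that every member of the star must remain identifiable.

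**Geometry of cells:** Essential points are a standard notion in teaching (Anthony et al., 1995). Kabluchko (2023) shows that the zero cell of an isotropic Poisson hyperplane tessellation has order $d^{3/2}$ facets in expectation. Lemma 3.1 is a related statement that also says which points give facets. Lemma 4.3 uses the monotone-path argument associated with Erdős & Szekeres (1935).

## 6 DISCUSSION

For the classes studied here, the labeler's power to remove exponential savings comes from exceptional cells. A target fixed in advance rarely falls into one.

**Limitations/Future Work:** We assume correct labels, free refusals, and an obligation of exact identifiability on the pool. The constant in Theorem 4.2 grows very quickly with the dimension. We do not know whether the optimal rate of Theorem 1.1 is attainable in polynomial time, or whether the exponent in Theorem 2.2 is tight.

**Societal/Broader Impact:** In these models, selective withholding earns an expert little once she has guaranteed the learning outcome. Her leverage lies in negotiating that guarantee and its price.

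## A PROOFS FOR SECTION 2

*Proof of Theorem 2.2.* Constants in this proof may depend on $d$. Put $n=d-2$. Represent a point with $x_d>0$ by
$$(\xi,\zeta)=(x_1,\dots,x_{d-1})/x_d\in\mathbb R^n\times\mathbb R.$$
Halfspaces become signs of affine functions, and the density of a pool point is bounded above and below on bounded sets. For constants $\kappa$ and $A$ to be chosen, set
$$s=(A/m)^{1/(d+1)},\qquad \tau=\kappa/(sm).$$

**Boxes:** Take a grid of spacing $Bs$ in $[0,1]^n$, where $B$ is a large constant. At a grid point $p$, use the affine coordinates
$$u=\frac{\xi-p}{s},\qquad v=\frac{\zeta-2\langle p,\xi\rangle+|p|^2}{s^2}=\frac{\zeta-|\xi|^2}{s^2}+|u|^2.$$
The box at $p$ is $\{|u|\le1,|v|\le1\}$. In these coordinates, a pool point has density of order $s^d$ on the box.

Inside the unit ball of $\mathbb R^n$, fix small disjoint balls $B_0,\dots,B_n$ around the vertices of a simplex, and $B_{n+1}$ around its centroid. Take them small enough that, for all $u_j\in B_j$, the simplex $u_0,\dots,u_n$ is uniformly nondegenerate and the barycentric coordinates of $u_{n+1}$ are at least $c$.

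Consider $d$ pool points $(u_j,v_j)$ with $u_j\in B_j$ for all $j$, and $|v_j|\le1/2$ for $j\le n$. Let $\ell$ be the affine function with $\ell(u_j)=v_j$ for $j\le n$. Call the tuple *flat* if
$$0<v_{n+1}-\ell(u_{n+1})\le\tau.$$

**A flat tuple pins down a halfspace:** Label its first $n+1$ points $-1$ and its last point $+1$. Write an arbitrary affine function as $\alpha(v-\ell(u))-g(u)$, with $g$ affine. Consistency means
$$g(u_j)>0\quad(j\le n),\qquad \alpha\big(v_{n+1}-\ell(u_{n+1})\big)>g(u_{n+1}).$$
This system is feasible and forces $\alpha>0$. Normalize $\alpha=1$. Then $0<g(u_j)\le C\tau$, so the coefficients of $g$ are $O(\tau)$.

Multiply the function by $s^2$ and return to $(\xi,\zeta)$. The coefficient of $\zeta$ is 1, and the other coefficients are determined up to $O(s\tau)$. So the consistent normals lie in a cap of radius $C\kappa/m$.

Given the tuple, the hyperplanes $x^\perp$ of all other pool points miss this cap with probability at least $1-C\kappa$. In that case we call the tuple *good*. Its labels then identify a single cell.

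**Most boxes contain a good tuple:** Let $Z$ and $Z'\le Z$ count the flat and the good tuples in one box. Then
$$\mathbb EZ\asymp(ms^d)^d\tau=\kappa A^{d-1},\qquad \mathbb EZ'\ge(1-C\kappa)\,\mathbb EZ.$$
Disjoint pairs of tuples contribute at most $(\mathbb EZ)^2$ to $\mathbb EZ^2$. Suppose the second tuple has $i$ points outside the first, with $1\le i\le d-1$. Given everything else, flatness confines the $v$-coordinate of one of these points to an interval of length $C\tau$. Such pairs contribute at most
$$C\,\mathbb EZ\,(ms^d)^i\tau\le C(\mathbb EZ)^2/(ms^d).$$
Since $ms^d=A/s\to\infty$,
$$\Pr(Z'>0)\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge\frac{(1-C\kappa)^2}{1+1/\mathbb EZ+o(1)}.$$
Choose $\kappa$ small and then $A$ large, so that this exceeds $1-\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least half the boxes contain a good tuple.

Select one good tuple from each such box, with cell $h_p$. Let $U$ be the union of the selected tuples. Their number is $N\ge cs^{-n}=c_{d,\delta}\,m^{(d-2)/(d+1)}$, and part (a) holds.

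**The cells form a star:** In the coordinates at $p$, a point of any other box has $|u|\ge B-1$ and $v\ge|u|^2-2$. On the other hand, $|\ell(u)+g(u)|\le C(1+|u|)$. For large $B$, the cell $h_p$ therefore labels all other selected tuples $+1$. So each point of $U$ is labeled $-1$ by at most one selected cell.

Fix the learner's randomness and run it with answers $+1$ on $U$ and $\perp$ elsewhere. Its $q$ labels contradict at most $q$ selected cells. All other selected targets produce this same transcript, and the output is correct for at most one of them. This proves (b).

Under the same answers, every uncontradicted $h_p$ remains in the E-VS. The labeler can answer in this way for $N-1$ labels and then follow a surviving cell. Hence $\mathrm{CC}(\mathcal H_X,\emptyset)\ge N-1$. ∎

## B PROOFS FOR SECTION 3

### B.1 FACTS USED

Write $t(x)=\langle x,w^*\rangle$, and let $P$ be the orthogonal projection onto $(w^*)^\perp$. The pool is almost surely in general position. We use three published facts.

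**(F1)** Marginals of isotropic log-concave distributions are isotropic log-concave. In dimension $k$, such a density is at most $(C\sqrt k)^k$. For $k\le3$, it is at least $c$ on the ball of radius $1/9$ about the origin, and at most $Ce^{-c|y|}$ at every $y$ (Lovász & Vempala, 2007; see also Balcan & Long, 2013, Section 3).

**(F2)** An isotropic log-concave vector $Y\in\mathbb R^k$ satisfies $\Pr(|Y|\le\sqrt k/2)\le Ce^{-c\sqrt k}$ (Guédon & Milman, 2011).

**(F3)** If $2\le m\le e^{\sqrt d}$, then with probability at least $1-e^{-c\sqrt d}$, all $S\subseteq X$ and $v\in\mathbb R^d$ satisfy $\sum_{x\in S}\langle x,v\rangle^2\le C(d+|S|\ln^2m)|v|^2$ (Adamczak et al., 2010, Theorem 3.6).

By (F1) in dimension two, the error of a unit vector $w$ lies between $c|w-w^*|$ and $C|w-w^*|$. We also have, for $d\ge2$ and $r>0$,
$$\Pr(|t(x)|\le r|x|)\le Cr\sqrt d.\tag{1}$$
To see this, assume $r\le1/2$, so that the event implies $|t(x)|\le2r|Px|$. Let $g$ be an independent standard Gaussian in $(w^*)^\perp$. Given $x$, we have $|\langle g,x\rangle|\ge|Px|$ with probability at least $0.3$. Given $g$, (F1) yields $\Pr(|t(x)|\le2r|\langle g,x\rangle|)\le Cr|g|$. Averaging proves (1).

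**The band distribution:** Let $\mathcal D_b$ be $\mathcal D$ conditioned on $|t(x)|\le b$. By (F1), this event has probability between $cb$ and $Cb$. For a unit vector $z$, define
$$\Gamma_z=b\,zz^\top+(I-zz^\top),\qquad \tilde x=\Gamma_{w^*}^{-1}x.$$
Then $\langle x,w\rangle=\langle\tilde x,\Gamma_{w^*}w\rangle$. A change of variables in (F1) gives:

**(B1)** If $x\sim\mathcal D_b$ and $E\ni w^*$ is a three-dimensional subspace, the projection of $\tilde x$ onto $E$ has density at least $c$ on the ball of radius $1/9$.

Given its size, $F$ is an i.i.d. sample from $\mathcal D_b$. Intersections of four halfspaces have VC dimension $O(d)$. So the Chernoff and VC inequalities give:

**(B2)** With probability at least $1-Ce^{-cd}$, we have $cKd\le|F|\le CKd$, and every intersection $G$ of at most four affine halfspaces satisfies $|F\cap G|/|F|\ge\mathcal D_b(G)-C/\sqrt K$.

### B.2 LEMMAS

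*Proof of Lemma 3.1.* We may assume $d$ is large, since otherwise the bound is vacuous. Write $t_i=t(x_i)$. Call $x_i$ *inner* if $|t_i|\le b_0:=c_0d/m$. For a small constant $c_0$, there are at most $d/2$ inner points with probability at least $1-e^{-cd}$.

Let $Q_i$ be the projection onto the orthogonal complement of $w^*$ and of all inner points other than $x_i$. It is independent of $x_i$, and has rank at least $d/3$ on the event above.

Fix a projection $Q$ of rank at least $d/3$ with $Qw^*=0$. Under $\mathcal D_b$, the vector $Qx$ is log-concave. Every unit direction in its range has exponential tails by (F1), and variance at least $c$ by (B1). So its mean has norm at most $C$, and its covariance is at least $cI$ on the range. Applying (F2) to its standardization gives
$$\mathcal D_b\big(|Qx|<c_1\sqrt d\big)\le Ce^{-c\sqrt d}.$$
Summing over $i$, all $x_i\in F$ satisfy $|Q_ix_i|\ge c_1\sqrt d$, except with additional probability $CKde^{-c\sqrt d}$.

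For $x_i\in F$, put
$$u_i=\frac{Q_ix_i}{|Q_ix_i|},\qquad w_i=w^*-\frac{2t_i}{|Q_ix_i|}\,u_i.$$
Then $\langle w_i,x_i\rangle=-t_i$, and $\langle w_i,x_j\rangle=t_j$ for every other inner point. A non-inner point $x_j$ with $j\ne i$ can change sign only if
$$|t_j|>b_0\quad\text{and}\quad|\langle u_i,x_j\rangle|\ge\frac{c_1\sqrt d\,|t_j|}{2b}.\tag{2}$$

When $x_j$ is not inner, $u_i$ equals the vector defined in the same way from the pool with $x_j$ removed. That vector is independent of $x_j$ and orthogonal to $w^*$. By (F1), the probability that $x_i\in F$ and (2) holds is at most
$$Cb\int_{b_0}^\infty e^{-c\sqrt d\,s/b}\,ds\le Cb^2d^{-1/2}e^{-c\sqrt d/K}.$$
The sum over all pairs $(i,j)$ is at most $CK^2d^{3/2}e^{-c\sqrt d/K}$. Outside these events, each $w_i$ flips $x_i$ and no other pool point. ∎

**Lemma B.1.** *Let $z,w',w''$ be unit vectors, with $z$ an apex for $w',w''$. The components $q',q''$ of $w',w''$ orthogonal to $z$ satisfy $\langle q',q''\rangle\le|q'||q''|/2$. If also $|w'-w''|\ge b$, then the angle between $\Gamma_zw'$ and $\Gamma_zw''$ is at least $1/3$.*

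*Proof.* Let $\phi'$ and $\phi''$ be the angles of $w'$ and $w''$ with $z$. By symmetry, assume $\phi'\le\phi''$. The apex condition gives $\langle w',w''\rangle\le\cos\phi''$, that is,
$$\langle q',q''\rangle\le\cos\phi''\,(1-\cos\phi').\tag{3}$$

If $\phi''\ge\pi/2$, the right side is nonpositive, and
$$\langle\Gamma_zw',\Gamma_zw''\rangle\le\cos\phi''\big(1-(1-b^2)\cos\phi'\big)\le0.$$
Both claims follow. The case $\phi''=0$ is trivial.

If $0<\phi''<\pi/2$, the right side of (3) equals $|q'||q''|\tan(\phi'/2)/\tan\phi''$, which is at most $|q'||q''|/2$. If moreover $|w'-w''|\ge b$, then $\tan\phi''\ge|w''-z|\ge b/2$, and so $|q''|^2\ge|\Gamma_zw''|^2/5$. By Cauchy–Schwarz,
$$\langle\Gamma_zw',\Gamma_zw''\rangle\le|\Gamma_zw'|\sqrt{b^2\cos^2\phi''+|q''|^2/4}\le\sqrt{17/20}\;|\Gamma_zw'|\,|\Gamma_zw''|.$$
Finally, $\arccos\sqrt{17/20}>1/3$. ∎

*Proof of Lemma 3.2.* Since $\|zz^\top-w^*w^{*\top}\|\le|z-w^*|\le b$, every $v$ satisfies
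$$|\Gamma_zv-\Gamma_{w^*}v|\le b|v|\le\min(|\Gamma_zv|,|\Gamma_{w^*}v|).$$
So $\Gamma_{w^*}\Gamma_z^{-1}$ has singular values in $[1/2,2]$, and it shrinks angles by a factor of at most 4. By Lemma B.1, the angle between $\Gamma_{w^*}w'$ and $\Gamma_{w^*}w''$ is at least $1/12$.

In the variable $\tilde x$, the set $\{\langle x,w'\rangle>0>\langle x,w''\rangle\}$ is a wedge with this opening angle. Apply (B1) to a subspace containing $w^*,w',w''$. The wedge has $\mathcal D_b$-mass at least $2p_0$, for an absolute $p_0>0$. Now use (B2), with $K_0$ large enough that $C/\sqrt{K_0}\le p_0$. ∎

Taking $z=w'=w^*$ gives a consequence that we use twice:

$$\text{every unit }w\text{ with }|w-w^*|\ge b\text{ mislabels at least }p_0|F|\text{ points of }F.\tag{4}$$

### B.3 MAIN RESULT

*Proof of Theorem 3.3.* Assume (B2) and the conclusions of Lemmas 3.1 and 3.2. These events depend only on the pool and the target. By (4), the target's cell lies within distance $b$ of $w^*$. Let $z^*\in V$ be its representative.

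**The target survives:** A label never deletes $z^*$. Suppose $a(z^*)\ge1/12$ in some round. Let $\mu^+(x)$ and $\mu^-(x)$ be the masses predicting each label at $x$. By Lemma 3.2,
$$\frac1{|F|}\sum_{x\in F}\mu^+(x)\mu^-(x)\ge p_0\,a(z^*)\ge\gamma.$$
So some $x\in F$ is balanced. It has not been labeled before, because all candidates agree with the earlier labels. It cannot be refused, because it is essential. Hence this round ends with a label, and the second deletion rule never removes $z^*$.

**Every round makes progress:** A label deletes $\mu$-mass at least $\gamma$.

Now consider a round with no label. An open ball of radius $b$ contains at most one endpoint of each edge, so it has $\mu$-mass at most $1/2$. Thus three independent draws from $\mu$ have longest side at least $b$ with probability at least $1/2$. The vertex opposite the longest side is an apex. By symmetry $\mathbb E_{z\sim\mu}\,a(z)\ge1/6$, and therefore $\mu(a\ge1/12)\ge1/12\ge\gamma$.

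By the definition of $\mu$, deleting mass $\gamma$ deletes at least a $\gamma$ fraction of the edges. By Sauer's lemma there are initially at most $(em/d)^{2d}$ edges. So there are $O(d\ln(em/d))$ rounds, each costing at most one label.

At the end no edge remains. Hence $|\hat w-z^*|<2b$ and $|\hat w-w^*|\le3b$. ∎

## C PROOFS FOR SUBSECTION 3.1

Put $L=\ln m$, which is large because $m\ge d$. Set
$$K=L^{31},\quad b=Kd/m,\quad \beta=L^{-10},\quad \rho=4b/\beta,\quad T=\lceil dL^{20}\rceil,\quad k=\lceil3L/\ln L\rceil.$$
If $b>1$, the error bound of Theorem 3.4 is trivial. So assume $b\le1$.

### C.1 PROPERTIES OF THE POOL

For large $d$, the following events hold together with probability at least $1-\exp(-d^{1/6})$.

**(E1)** Statement (B2) and the conclusions of Lemmas 3.1 and 3.2 hold.

For the probability bound, note that $K\le d^{0.31}$.

**(E2)** All pool points have $|x|\le C\sqrt d$. For every $v$, at most $d$ pool points satisfy $|\langle x,v\rangle|>C_1L|v|$, and the sum of $\langle x,v\rangle^2$ over these points is at most $Cd|v|^2$.

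The first claim is (F3) for singletons. For the second, let $C_1^2$ be twice the constant in (F3), and apply (F3) to the exceptional set $S$. This gives $|S|L^2\le d$, and both bounds follow.

**(E3)** For every $k$-dimensional subspace $W$, fewer than $dL$ pool points satisfy $|P_Wx|\le2\sqrt k/L^2$, where $P_W$ is the projection onto $W$.

For a fixed $W$, (F1) gives
$$\Pr\big(|P_Wx|\le3\sqrt k/L^2\big)\le(C\sqrt k/L^2)^k\le L^{-k}\le m^{-3}.$$
So at least $dL$ points satisfy this inequality with probability at most $e^{-2dL^2}$. The rank-$k$ projections have an $m^{-2}$-net in operator norm of size $e^{O(dkL)}=e^{o(dL^2)}$. A union bound, together with $|x|\le C\sqrt d$, proves (E3).

**(E4)** At most $C_2mL^2\rho$ pool points satisfy $|t(x)|\le2L^2\rho$.

This follows from (F1) and a Chernoff bound. The rest of the argument is deterministic.

### C.2 PRODUCING A LIST

**Expand$(z,R)$** takes a unit vector $z$ and a radius $R\in[\rho,2]$. Set $z_1=z$. For $j=1,\dots,T$:

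1. Consider the points not yet used in this call that satisfy $|\langle x,z_j\rangle|\le\beta R$ and $|\langle x,z\rangle|\le R$. Query them, reusing earlier answers, until some $x_j$ has a label $y_j$. If none does, return the empty list.
2. Let $z_{j+1}$ be the projection of $z_j+Ry_jx_j/\sqrt{dT}$ onto the Euclidean ball $B(z,R)$.

Let $\Sigma=T^{-1}\sum_jx_jx_j^\top$, and let $W$ be the span of its eigenvectors with eigenvalue below $L^{-4}$. Cover $W\cap B(z,2R)$ to within $R/(8L^2)$ by a grid in $W$. Return the nonzero grid points, normalized to unit length.

**Lemma C.1.** *Expand buys at most $T$ labels and returns $m^{O(1)}$ vectors. If $|z-w^*|\le R$, one of them is within $R/L^2$ of $w^*$.*

*Proof.* **Size:** Suppose $W$ contains a $k$-dimensional subspace $W'$. Then the average of $|P_{W'}x_j|^2$ is below $k/L^4$. So at least $3T/4$ distinct pool points satisfy $|P_{W'}x_j|\le2\sqrt k/L^2$, contradicting (E3). Hence $\dim W<k$, and the grid has at most $(C\sqrt kL^2)^k=m^{O(1)}$ points. (If (E3) fails and $\dim W\ge k$, the learner simply halts.)

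**Step 1 succeeds:** Assume $|z-w^*|\le R$. Then $|Pz|\le R$, $|Pz_j|\le2R$ and $|z_j|\le3$. Take a three-dimensional subspace $E$ containing $w^*,z,z_j$.

Suppose the projection of $\tilde x$ onto $E$ has norm at most $1/9$, and $|\langle x,Pz_j\rangle|\le\beta|Pz_j|/4$. Then
$$|\langle x,z_j\rangle|\le b/3+\beta R/2\le\beta R,\qquad|\langle x,z\rangle|\le(b+R)/9\le R.$$
By (B1), the region of Step 1 therefore has $\mathcal D_b$-mass at least $c\beta$. By (B2), it contains at least $cdL^{21}>T$ points of $F$. None of these can be refused.

**The labeled points are nearly orthogonal to $w^*$:** We use the online gradient descent calculation of Zinkevich (2003). With $\eta=R/\sqrt{dT}$,
$$|z_{j+1}-w^*|^2\le|z_j-w^*|^2-2\eta\,y_j\langle x_j,w^*-z_j\rangle+C\eta^2d.$$
Since $y_j\langle x_j,w^*-z_j\rangle\ge|t(x_j)|-\beta R$, summing gives
$$\sum_j|t(x_j)|\le\beta RT+CR\sqrt{dT}\le C\beta RT.$$

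Also $|t(x_j)|\le R+|\langle x_j,w^*-z\rangle|$. Apply (E2) with $v=w^*-z$. The non-exceptional points have $|t(x_j)|\le CLR$, and the exceptional points contribute at most $CdR^2$ to $\sum_jt(x_j)^2$. Therefore
$$w^{*\top}\Sigma w^*\le CL\beta R^2+CdR^2/T\le CL^{-9}R^2.$$
It follows that $\mathrm{dist}(w^*,W)\le CL^{-5/2}R\le R/(8L^2)$. So some grid point is within $R/(4L^2)$ of $w^*$. Normalizing it at most doubles this distance. ∎

### C.3 PRUNING A LIST

**Prune$(V,R)$** takes a list $V$ of unit vectors and a radius $R\in[\rho,2]$. Let $\sigma=R/\sqrt L$ and $n=\lceil2d/\gamma'\rceil$, where $\gamma'$ is an absolute constant fixed below. Call a triple *far* if its pairwise distances are at least $R/3$. While $V$ contains a far triple:

1. Let $\mu$ be the law of a random member of a uniformly random far triple. Let $\mu^\pm(x)$ be the mass of $\{z:\pm\langle x,z\rangle\ge\sigma\}$. Call $x$ balanced if both masses are at least $\gamma'$.
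2. Query balanced points, reusing earlier answers, until $n$ of them have labels. If this succeeds, delete each $z$ that has $y\langle x,z\rangle\le-\sigma$ for more than $d$ of these $n$ labeled points $(x,y)$.
3. Otherwise, delete each $z$ with $a'(z)\ge1/27$. Here $a'(z)$ is the probability, over independent $w',w''\sim\mu$, that $z$ is an apex for $w',w''$ and has distance at least $R/6$ from both.

Finally, return a maximal subset of $V$ whose pairwise distances are at least $R/3$.

**Lemma C.2.** *Prune buys $O(d\ln(2+|V|))$ labels and returns at most two vectors. If some $z^*\in V$ is within $R/L^2$ of $w^*$, then a returned vector is within $R/2$ of $w^*$.*

*Proof.* **Progress:** Suppose Step 2 succeeds and deletes mass $\nu$. Each of the $n$ labels counts against mass at least $\gamma'$. So $\gamma'n\le\nu n+d$, which gives $\nu\ge\gamma'/2$.

For Step 3, an open ball of radius $R/6$ contains at most one member of each far triple, so it has mass at most $1/3$. Three independent draws therefore have pairwise distances at least $R/6$ with probability at least $2/9$. Hence $\mathbb E\,a'\ge2/27$, and Step 3 deletes mass at least $1/27$.

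Each round thus removes a constant fraction of the far triples, which gives the label bound. At the end no far triple remains, so at most two vectors are returned.

**Step 2 keeps $z^*$:** If $y\langle x,z^*\rangle\le-\sigma$, then $|\langle x,z^*-w^*\rangle|\ge\sigma>C_1L|z^*-w^*|$. By (E2), this holds for at most $d$ points.

**Step 3 keeps $z^*$:** Consider a pair $w',w''$ counted in $a'(z^*)$. The apex condition gives $|w'+w''|\le|w'+z^*|$, and hence
$$R/6\le|w''-z^*|\le2|w'+z^*|.$$
So $w'$ has distance at least $R/12$ from both $z^*$ and $-z^*$. The same holds for $w''$.

Their components orthogonal to $z^*$ therefore have norm at least $R/17$. By Lemma B.1, the angle between these components is at least $\pi/3$. Replacing $z^*$ by $w^*$ moves each component by at most $R/L^2$. So $Pw'$ and $Pw''$ have norm at least $R/20$ and angle at least $\pi/4$.

By (B1) and (B2), at least a $p_1$ fraction of $F$ satisfies $\langle x,Pw'\rangle\ge cR$ and $\langle x,Pw''\rangle\le-cR$, for an absolute $p_1>0$. Since $cR-b\ge\sigma$, these points have $\langle x,w'\rangle\ge\sigma$ and $\langle x,w''\rangle\le-\sigma$.

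Set $\gamma'=p_1/54$. If $a'(z^*)\ge1/27$, the average of $\mu^+\mu^-$ over $F$ is at least $2\gamma'$. Then at least $\gamma'|F|\ge n$ points of $F$ are balanced. They cannot be refused, so Step 2 succeeds and Step 3 is not used.

Thus $z^*$ survives, and some returned vector is within $R/3+R/L^2\le R/2$ of $w^*$. ∎

### C.4 MAIN RESULT

*Proof of Theorem 3.4.* Start with $R=2$ and a set $Z$ consisting of one arbitrary unit vector. While $R\ge\rho$, set
$$Z\leftarrow\mathrm{Prune}\Big(\bigcup_{z\in Z}\mathrm{Expand}(z,R),\,R\Big),\qquad R\leftarrow R/2.$$
By Lemmas C.1 and C.2, we always have $|Z|\le2$, and some member of $Z$ is within $R$ of $w^*$. There are $O(L)$ phases. Each takes time $m^{O(1)}$ and $O(T+dL)$ labels. At the end, some $z_0\in Z$ has $|z_0-w^*|\le\rho$.

For each $z\in Z$, form $G_z=\{x\in X:|\langle x,z\rangle|\le L^2\rho\}$. If $|G_z|\le C_2mL^2\rho+d$, query all of $G_z$. This costs $O(dL^{43})$ labels. Then use linear programming to find a unit vector $\hat w$ that is strictly consistent with all labels received.

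By (E2), all but $d$ pool points satisfy $|\langle x,z_0\rangle-t(x)|\le C_1L\rho$. So $G_{z_0}$ passes the size test by (E4), and it contains all but $d$ points of $F$. These points are all labeled. Thus $\hat w$ mislabels at most $d<p_0|F|$ points of $F$.

By (4), $|\hat w-w^*|<b$. The error is therefore at most $Cb=CdL^{31}/m$. ∎

## D PROOFS FOR SECTION 4 AND THEOREM 1.1

### D.1 SMOOTH CLASSES

Constants in this subsection may depend on the class, $A$ and $\delta$. We make the usual measurability assumptions.

*Proof of Lemma 4.3.* Put $\omega=\lambda/(100\Lambda)$ and $r=3\Lambda/m$. After multiplying $f$ by a constant, smoothness and compactness give finitely many coordinate patches with the following properties.

- Each patch is a Euclidean ball, and its coordinates distort distances by a factor of at most 2.
- For every $x$, the coordinate gradient of $f(x,\cdot)$ has norm at most a constant $G$, has norm at least 1 at zeros of $f(x,\cdot)$, and varies by at most $\omega$ over the patch.
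- The concentric balls of half the radius cover all possible centers of fat cells.

Choose a center for each cell in $V$, and assign it to a patch whose half-size ball contains it. For large $m$, the ball of radius $r$ about the center stays in the patch. Fix an $(\omega/G)$-net of unit directions, and let $J$ be its size.

**Designated points:** Take a center $\theta$ and a net direction $u$. By fatness, $\theta+ru$ lies in a different cell. The cell of $\theta$ is in the E-VS, so some unrefused point $x=x(\theta,u)$ separates the two. Call it a designated point of this cell.

Let $\psi=\pm f(x,\cdot)$, with the sign chosen so that $\psi\le0$ on the cell of $\theta$ and $\psi(\theta+ru)\ge0$. The segment from $\theta$ to $\theta+ru$ contains a zero of $\psi$, so $g=\nabla\psi(\theta)$ has norm at least $1-\omega$. Moving a distance $\lambda/(2m)$ from $\theta$ in direction $g$ stays in the cell. Hence
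$$\phi:=-\psi(\theta)\ge\frac{\lambda(1-2\omega)}{2m}\ge\frac{\lambda}{4m},\qquad\frac\phi r\ge\frac{\lambda}{12\Lambda}>6\omega.$$

From $\psi(\theta+ru)\ge0$ we get $\langle g,u\rangle\ge\phi/r-\omega$. Let $u'$ be a unit vector with $|u'-u|\le\omega/G$. Throughout the patch, the derivative of $\psi$ along $u'$ is then at least $\phi/r-3\omega>\phi/(2r)$. So, within the patch,
$$\psi(\theta+su')>0\quad(s\ge2r),\qquad\psi(\theta-su')<0\quad(s\ge0).\tag{5}$$

**Separated triples:** Call three cells *separated* if a designated point of one of them separates the other two. We claim that, for some constant $N$, any $N$ cells of $V$ contain a separated triple.

The inner balls of distinct fat cells are disjoint. So each center has only a bounded number of other centers within distance $2r$. For large $N$, we can therefore select $2^J+1$ centers $\theta_1,\theta_2,\dots$ assigned to one patch, with pairwise distances at least $2r$.

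Color each pair $i<j$ by the net direction closest to the direction of $\theta_j-\theta_i$. To each index $j$, attach the set of colors of the pairs $(i,j)$ with $i<j$. Two indices $j<l$ have the same set. The color $u$ of $(j,l)$ belongs to the set of $l$, so some pair $(i,j)$ with $i<j$ also has color $u$. By (5), the point $x(\theta_j,u)$ separates $\theta_i$ from $\theta_l$. This proves the claim.

**Counting:** Let $n=|V|$, and suppose $n\ge N$. By averaging over $N$-subsets, the number of separated triples is at least $\binom n3/\binom N3\ge(n/N)^3$. There are $nJ$ pairs of a cell and a direction. So some designated point separates at least $n^2/(JN^3)$ pairs of cells in $V$, and each of its sides contains at least $n/(JN^3)$ cells.

This point is unrefused. It is also unlabeled, since all cells in $V$ agree with all labels. Hence it is unqueried.

If $2\le n<N$, take any unqueried point that separates two members of $V$. One exists by the definition of the E-VS. Thus $\gamma_1=1/(JN^3)$ works in both cases. ∎

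*Proof of Theorem 4.2.* For bounded $m$, query the whole pool. For large $m$, we first show that the target's cell is fat with center $\theta^*$.

Take $\lambda=\delta/(2A)$. With probability at least $1-\delta/2$, no pool point lies in $\mathrm{DIS}(\lambda/m)$. This gives the inner ball.

For the outer ball we use the standard peeling argument (compare Giné & Koltchinskii, 2006). Let $s=2^j\Lambda/m$ with $j\ge0$, and suppose the annulus $s<\mathrm{dist}(\theta,\theta^*)\le2s$ is nonempty. The region $\mathrm{DIS}(2s)$ has mass between $s/A$ and $2As$. So it contains at least $ms/(2A)$ pool points, except with probability $e^{-cms}$.

Every $\theta$ in the annulus errs on at least a $1/(2A^2)$ fraction of the mass of this region. By the $\epsilon$-net theorem for the conditional distribution, the pool contradicts all these $\theta$, except with probability $Ce^{-cms}=Ce^{-c2^j\Lambda}$. The constants do not depend on $\Lambda$, so the sum over $j$ is at most $\delta/2$ for large $\Lambda$.

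Now let $V$ be the set of fat cells in the current E-VS. While $|V|\ge2$, the learner queries the unqueried point that splits $V$ most evenly. The target's cell stays in $V$ by admissibility. A refusal cannot enlarge $V$, and by Lemma 4.3 a label multiplies $|V|$ by at most $1-\gamma_1$.

By Sauer's lemma there are $m^{O(1)}$ cells, so the learner reaches the target's cell after $O(\ln m)$ labels. This cell lies in $B(\theta^*,\Lambda/m)$, and its members have error at most $A\Lambda/m$. ∎

### D.2 PROOF OF THEOREM 1.1

If $m<K_0d$, query the whole pool. Admissibility gives (b), and the error bound in (a) is trivial. So assume $m\ge K_0d$.

Choose $d_0(\delta)\ge3$ so that Theorem 3.3 fails with probability at most $\delta/2$ when $d\ge d_0(\delta)$. In these dimensions, run Algorithm 1.

In the remaining dimensions, use Theorem 4.2 with failure probability $\delta/2$, with $\Theta$ the unit sphere and $f(x,w)=\langle x/|x|,w\rangle$. This class is smooth. By (F1) and (1), every target is $C\sqrt d$-regular. Let $\hat w$ be any vector in the returned cell. Only finitely many dimensions are involved, so the constants depend only on $\delta$.

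In both cases we have bought at most $C_\delta\,d\ln(em/d)$ labels. Moreover, for a known radius $r\le C_\delta\,d/m$, the target's cell lies in $B(w^*,r)$ and $|\hat w-w^*|\le3r$. This proves (a).

For (b), query every remaining point with $|\langle x,\hat w\rangle|\le4r|x|$. If $x$ defines a facet of the target's cell, then $x^\perp$ meets the closure of the cell, so $x$ satisfies this inequality. Such a point is essential, so it is labeled. A full-dimensional polyhedral cone is determined by its facet inequalities. Hence the target's cell is now the only consistent cell.

Every point queried in this step has $|t(x)|\le7r|x|$. By (1), the expected number of such pool points is at most $Cmr\sqrt d$. By Markov's inequality, there are at most $C_\delta\,d^{3/2}$ of them with probability at least $1-\delta/2$, after enlarging $C_\delta$. ∎
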